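\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prb}{\mathbb{P}}

\title{A Short Proof of the Variance Bound for Adaptive Sampling of Costly Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial with an expensive outcome can measure it in a subsample, using probabilities learned from earlier measurements. Wang, Zhang, Yang, and Li (2026) bounded the variance that this learning adds. Their theorem has a linear bound, a quadratic bound that requires two sampling rules to be untruncated, and a bound that includes prediction error. We obtain all three, with the same constants, from one inequality along the line segment joining the fitted rule to any other rule. One endpoint gives the linear bound and the other gives the quadratic bound. The argument never solves the allocation problem, so it also proves the quadratic bound under truncation. As consequences, their $n^{-1/2}$ bound on the excess variance and their expansion of the cost of blinding remain valid when the probability limits are active.
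\end{abstract}

\section{Introduction}

When an assay or an expert review is too expensive for every participant in a trial, a valid treatment comparison can be based on a probability sample of outcomes. Precision is best when sampling favors participants whose outcomes are poorly predicted by the routine data. The optimal probabilities are proportional to the residual standard deviation, subject to lower and upper limits. This rule goes back to \citet{Neyman1934}, and versions of it were obtained by \citet{GilbertYuRotnitzky2014} for two-phase trials and by \citet{ZrnicCandes2024} for active inference. The residual standard deviation has to be estimated, and some precision is lost as a result.

\citet{WangEtAl2026} studied this loss for a design in which the statistician who selects the outcomes is blinded. Their limit theory is adapted from \citet{ZrnicCandes2024}, and their main result, Theorem~5, bounds the cost of learning the sampling rule. Its proof has three separate steps. A linear bound comes from the optimality of the fitted rule for the fitted variance. A quadratic bound comes from solving the allocation problem (their Proposition~3), inserting the solutions for both the fitted and the true variance, and expanding a product of expectations. This step requires that neither solution be truncated. A further comparison between two oracle rules then accounts for prediction error.

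For unconstrained allocation over finitely many strata, the loss from a suboptimal allocation is classically written as a weighted sum of squares \citep[Chapter~5A]{Cochran1977}. \citet[Theorem~3.1]{LinHamBojinov2026} use such a formula to compare adaptive and uniform sampling. These calculations also rely on the explicit optimum. The constrained problem appears in a different setting in \citet{McDonaldPontilStamos2016}, who study norms whose squares have the form $\inf_\theta\sum_iw_i^2/\theta_i$ with $\theta$ in a convex set, including a box with a budget constraint.

We prove the theorem of \citet{WangEtAl2026} without computing an optimal rule. The fitted rule is at least as good, for the fitted variance, as any mixture of itself with a competitor. Writing this down gives one inequality indexed by the mixing weight. Weight one gives the linear bound, weight zero gives the quadratic bound, and a change of competitor gives the bound with prediction error. The original proof is not long, but the solution of the allocation problem, the expansion of moments, the intermediate oracle, and the distinction between truncated and untruncated rules all drop out. The conclusion is also stronger, because the quadratic bound now holds in every case.

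The tools are elementary and known. At weight one the argument is that of \citet{WangEtAl2026}, and we use the same bias--variance identity for the prediction error. At weight zero it combines the first-order condition for a minimum over a convex set with the tangent inequality for the convex function $x^2/y$ \citep[Sections~4.2.3 and 3.1.5]{BoydVandenberghe2004}. In finite dimensions, the resulting bound can be read as the tangent inequality for one of the squared norms mentioned above. Our contribution is the observation that these facts give the whole theorem and make its truncation condition unnecessary. No cited result is used in the proofs.

Section~\ref{sec:design} sets out the design. Section~\ref{sec:choosing} states the theorem and applies it to the initial sample and to blinding. Section~\ref{sec:discussion} comments on its scope, and Appendix~\ref{app:proofs} contains the proofs.

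\section{Sampling design and variance}
\label{sec:design}

We use the setting and notation of \citet{WangEtAl2026}. A trial allocates $n$ participants equally to arms $A\in\{0,1\}$. Auxiliary variables $X$ are recorded for everyone, and the outcome $Y$ has a finite second moment. Given $(A,X,Y)$, the outcome is measured with probability $\pi(X)$, and $R$ indicates measurement. For a square-integrable prediction $f$, the treatment effect is estimated by the difference between the arm means of
\[
U=f(X)+\frac{R}{\pi(X)}\{Y-f(X)\}.
\]
We omit the argument $X$ when no confusion can arise. Given $(A,X,Y)$, the variable $U$ has mean $Y$ and variance $(1/\pi-1)(Y-f)^2$. With $r_f=\E\{(Y-f)^2\mid X\}$, the variance of the estimator for fixed $f$ and $\pi$, multiplied by $n$, is therefore
\begin{equation}
V_{\mathrm{full}}+4L_{r_f}(\pi),
\qquad
L_r(\pi)=\E\left\{\left(\frac1\pi-1\right)r\right\},
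\label{eq:variance}
\end{equation}
where $V_{\mathrm{full}}=2\Var(Y\mid A=1)+2\Var(Y\mid A=0)$.

Fix $0<\epsilon<\rho\leq u\leq1$. The admissible sampling rules form the convex set
\[
\mathcal P_\rho=\{\pi:\epsilon\leq\pi\leq u,\ \E\pi=\rho\}.
\]
All variance functions, true or fitted, are nonnegative and integrable, so that $L_r$ is finite. We write $\pi_r^*$ for any minimizer of $L_r$ over $\mathcal P_\rho$. It is \emph{untruncated} if it is the plain Neyman rule $\rho\sqrt r/\E\sqrt r$. Finally, let $C_\epsilon=1/\epsilon-1$ and $\|g\|_p=(\E|g|^p)^{1/p}$.

\section{Estimating the sampling probabilities}
\label{sec:choosing}

\subsection{Cost of learning the rule}

Sampling proceeds in stages. The information $\mathcal G_k$ collected before stage $k$ yields a prediction $\widehat f_k$, a fitted residual variance $\widehat r_k$, and a rule $\widehat\pi_k$ that minimizes $L_{\widehat r_k}$ over $\mathcal P_\rho$. Expectations below refer to a stage-$k$ participant and are conditional on $\mathcal G_k$, so the fitted functions are fixed. As in \citet{WangEtAl2026}, this conditioning leaves the law of $Y$ given $X$ unchanged. Put
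\[
r_k=\E\{(Y-\widehat f_k)^2\mid X\},
\qquad
f_P=\E(Y\mid X),
\qquad
r_P=\Var(Y\mid X).
\]

\begin{theorem}[Cost of an estimated rule]
\label{thm:main}
The following hold for all $\widehat f_k$ and $\widehat r_k$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The loss has the linear bound
\begin{equation}
0\leq L_{r_k}(\widehat\pi_k)-L_{r_k}(\pi_{r_k}^*)
\leq\E\left\{\left(\frac1{\widehat\pi_k}-\frac1{\pi_{r_k}^*}\right)(r_k-\widehat r_k)\right\}
\leq C_\epsilon\|\widehat r_k-r_k\|_1.
\label{eq:linear}
\end{equation}
\item With or without truncation, it has the quadratic bound
\begin{equation}
L_{r_k}(\widehat\pi_k)-L_{r_k}(\pi_{r_k}^*)
\leq Q_k:=\E\left\{\frac{(\sqrt{r_k}-\sqrt{\widehat r_k})^2}{\widehat\pi_k}\right\}.
\label{eq:quadratic}
\end{equation}
\item With $\Lambda_k=\min\{C_\epsilon\|\widehat r_k-r_k\|_1,\,Q_k\}$,
\begin{equation}
0\leq L_{r_k}(\widehat\pi_k)-L_{r_P}(\pi_{r_P}^*)
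\leq\Lambda_k+C_\epsilon\|\widehat f_k-f_P\|_2^2.
\label{eq:total}
\end{equation}
\end{enumerate}
By \eqref{eq:variance}, multiplying \eqref{eq:total} by four bounds the excess variance at stage $k$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~5 of \citet{WangEtAl2026}. Part (i) is identical to theirs. Under the hypotheses of their part (ii), $\widehat r_k>0$ and $\widehat\pi_k=\rho\sqrt{\widehat r_k}/\E\sqrt{\widehat r_k}$, so
\[
Q_k=\frac{\E\sqrt{\widehat r_k}}{\rho}\,
\E\left\{\frac{(\sqrt{r_k}-\sqrt{\widehat r_k})^2}{\sqrt{\widehat r_k}}\right\}
\leq\frac{\E\sqrt{\widehat r_k}}{\rho\sqrt{r_{\min}}}\,
\|\sqrt{\widehat r_k}-\sqrt{r_k}\|_2^2,
\]
where the inequality holds if $\widehat r_k\geq r_{\min}>0$. These are their two quadratic bounds. Our $\Lambda_k$ equals theirs under those hypotheses and is no larger otherwise, which gives their part (iii).

The hypothesis we have removed is restrictive. An untruncated $\pi_{r_k}^*$ forces $r_k$ to be bounded, whereas the population residual variance is unbounded in all three of their simulation settings. Part (ii) gives the bound $\epsilon^{-1}\|\sqrt{\widehat r_k}-\sqrt{r_k}\|_2^2$ even when the variances are unbounded or vanish.

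\begin{remark}[Sharpness]
Equality can hold in \eqref{eq:quadratic} with $Q_k>0$. Let $\widehat r_k=1$, so that $\widehat\pi_k=\rho$ by Jensen's inequality. Take a nonconstant $r_k$ with $\E\sqrt{r_k}=1$ and $\epsilon\leq\rho\sqrt{r_k}\leq u$. The admissible rule $\rho\sqrt{r_k}$ improves on $\widehat\pi_k$ by $(\E r_k-1)/\rho=Q_k$.
\end{remark}

\subsection{Size of the initial sample}

Suppose the models are fitted once, to a simple random sample of $m_n$ outcomes, and let $\alpha_n=m_n/n$. The budget leaves a fraction $\rho_n=(\rho-\alpha_n)/(1-\alpha_n)$ for the other participants. Thus $\widehat\pi_1$ is now chosen from $\mathcal P_{\rho_n}$, while the benchmark $\pi_{r_P}^*$ stays in $\mathcal P_\rho$. The initial participants contribute no sampling variance.

\begin{corollary}[Initial sample under truncation]
\label{cor:initial}
If $\rho_n>\epsilon$, the excess sampling variance satisfies
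\[
4(1-\alpha_n)L_{r_1}(\widehat\pi_1)-4L_{r_P}(\pi_{r_P}^*)
\leq\frac4\epsilon\left\{
\|\sqrt{\widehat r_1}-\sqrt{r_1}\|_2^2+\|\widehat f_1-f_P\|_2^2
+\frac{\rho-\rho_n}{\rho_n-\epsilon}\,\E r_P\right\}.
\]
If $\alpha_n\to0$ and both norms are $O_p(m_n^{-1/2})$, the right-hand side is $O_p(1/m_n+m_n/n)$. For $m_n\asymp n^{1/2}$ it is $O_p(n^{-1/2})$.
\end{corollary}

\citet[Corollary~7]{WangEtAl2026} obtained this rate when truncation is inactive. Their linear bound alone leads to $m_n\asymp n^{2/3}$ and the slower rate $n^{-1/3}$. Corollary~\ref{cor:initial} shows that active limits do not call for the larger initial sample.

\subsection{Cost of blinding}

A blinded oracle optimizes its rule for the wrong variance function, so Theorem~\ref{thm:main} applies to it as well. Assume that $A$ is independent of $X$. Let $q_a$ and $\sigma_a^2$ be the mean and variance of $Y$ given $A=a$ and $X$, and put
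\[
d=q_1-q_0,
\qquad
s=\frac{\sigma_1^2+\sigma_0^2}{2},
\qquad
\bar\sigma=\frac{\sigma_1+\sigma_0}{2}.
\]
Then $r_P=s+d^2/4$ and $s=\bar\sigma^2+(\sigma_1-\sigma_0)^2/4$. Let $\mathcal P_\rho^T$ be defined like $\mathcal P_\rho$, with rules that may depend on $(A,X)$. By \eqref{eq:variance}, which also holds with $(A,X)$ in place of $X$, the variance of the blinded oracle exceeds that of the unblinded oracle by $G_\sigma+G_d$, where
\[
G_\sigma=4\Bigl\{\min_{\mathcal P_\rho}L_s-\min_{\mathcal P_\rho^T}L_{\sigma_A^2}\Bigr\},
\qquad
G_d=4\Bigl\{\min_{\mathcal P_\rho}L_{r_P}-\min_{\mathcal P_\rho}L_s\Bigr\}.
\]
The first term is due to the common sampling rule and the second to the common prediction.

\begin{corollary}[Blinding under truncation]
\label{cor:blinding}
With or without truncation,
\begin{equation}
0\leq G_\sigma\leq\E\left\{\frac{(\sigma_1-\sigma_0)^2}{\pi_{\bar\sigma^2}^*}\right\},
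\qquad
0\leq G_d\leq L_{d^2}(\pi_s^*)\leq C_\epsilon\|d\|_2^2.
\label{eq:blinding}
\end{equation}
If $s\geq s_{\min}>0$, then also
\begin{equation}
L_{d^2}(\pi_s^*)-G_d\leq\frac{\|d\|_4^4}{16\,\epsilon\,s_{\min}}.
\label{eq:remainder}
\end{equation}
If the three oracle rules defining $G_\sigma$ and $G_d$ lie strictly between $\epsilon$ and $u$, then
\begin{equation}
G_\sigma=\frac4\rho\left\{(\E\sqrt s)^2-(\E\bar\sigma)^2\right\},
\qquad
G_d=\frac4\rho\left\{(\E\sqrt{r_P})^2-(\E\sqrt s)^2\right\}-\E d^2.
\label{eq:closed}
\end{equation}
\end{corollary}

The decomposition and the formulas \eqref{eq:closed} are from \citet[Theorem~8]{WangEtAl2026}, who also proved the bound on $G_d$, with an $O(\|d\|_\infty^4)$ remainder, for untruncated rules. Inequality \eqref{eq:remainder} replaces their Taylor expansion and gives an explicit constant. When $\sigma_1$ and $\sigma_0$ are positive constants, the bound on $G_\sigma$ is $(\sigma_1-\sigma_0)^2/\rho$, its exact value in \eqref{eq:closed}. In that case truncation cannot increase $G_\sigma$.

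\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses only that $\mathcal P_\rho$ is convex and that its members take values in $[\epsilon,1]$. The theorem therefore holds unchanged with unequal measurement costs, separate budgets for each site, or probabilities that must be constant within prespecified strata. It also holds when $X$ has the empirical distribution of a given group of participants.

The results bound the loss in terms of the errors of the fitted models and do not establish rates for those errors. Corollary~\ref{cor:initial} is an upper bound and does not show that $n^{1/2}$ is the best possible size for the initial sample. For a nonconvex set of rules, such as rules restricted to a few probability levels, the argument gives the linear bound but not the quadratic one.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
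Drop the index $k$. Fix any $\pi\in\mathcal P_\rho$ and let $\pi_t=(1-t)\widehat\pi+t\pi\in\mathcal P_\rho$. Since $\widehat\pi$ minimizes $L_{\widehat r}$,
\begin{equation}
\E\left(\frac{\pi-\widehat\pi}{\widehat\pi}\cdot\frac{\widehat r}{\pi_t}\right)
=\frac{L_{\widehat r}(\widehat\pi)-L_{\widehat r}(\pi_t)}{t}\leq0,
\qquad 0<t\leq1.
\label{eq:mixture}
\end{equation}
The integrand is dominated by $\widehat r/\epsilon^2$, so the expectation is nonpositive at $t=0$ too. Hence, for $0\leq t\leq1$,
\[
L_r(\widehat\pi)-L_r(\pi)
=\E\left(\frac{\pi-\widehat\pi}{\widehat\pi}\cdot\frac r\pi\right)
\leq\E J_t,
\qquad
J_t=\frac{\pi-\widehat\pi}{\widehat\pi}\left(\frac r\pi-\frac{\widehat r}{\pi_t}\right).
\]
At the two endpoints,
\[
J_1=\left(\frac1{\widehat\pi}-\frac1\pi\right)(r-\widehat r)\leq C_\epsilon|r-\widehat r|,
\qquad
J_0=\frac{(\sqrt r-\sqrt{\widehat r})^2}{\widehat\pi}
-\pi\left(\frac{\sqrt r}{\pi}-\frac{\sqrt{\widehat r}}{\widehat\pi}\right)^2.
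\]
Taking $\pi=\pi_r^*$ proves (i) and (ii), the lower bound being the definition of $\pi_r^*$. Taking $\pi=\pi_{r_P}^*$ and using $r=r_P+(\widehat f-f_P)^2$ proves (iii):
\[
L_{r_P}(\pi)\leq L_{r_P}(\widehat\pi)\leq L_r(\widehat\pi)
\leq L_r(\pi)+\Lambda
\leq L_{r_P}(\pi)+C_\epsilon\|\widehat f-f_P\|_2^2+\Lambda.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:initial}]
Let $\theta=(\rho_n-\epsilon)/(\rho-\epsilon)\in(0,1]$. The rule $\pi=\theta\pi_{r_P}^*+(1-\theta)\epsilon$ belongs to $\mathcal P_{\rho_n}$ and satisfies $1/\pi-1/\pi_{r_P}^*\leq(1/\theta-1)/\epsilon$. Thus
\[
\min_{\mathcal P_{\rho_n}}L_{r_P}
\leq L_{r_P}(\pi_{r_P}^*)+\frac{\rho-\rho_n}{\rho_n-\epsilon}\cdot\frac{\E r_P}{\epsilon}.
\]
Combine this with \eqref{eq:total} at budget $\rho_n$, using $\widehat\pi_1\geq\epsilon$, $C_\epsilon\leq1/\epsilon$, and $L_{r_1}\geq0$. The rates follow from $\rho-\rho_n=\alpha_n(1-\rho)/(1-\alpha_n)$.
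\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blinding}]
The proof of \eqref{eq:quadratic} applies to any nonnegative integrable pair $(r,\widehat r)$.

On $\mathcal P_\rho\subseteq\mathcal P_\rho^T$ we have $L_{\sigma_A^2}=L_s$, so $G_\sigma\geq0$. Averaging a rule over the two arms does not increase $L_{\bar\sigma^2}$, because $1/x$ is convex. Hence $\pi_{\bar\sigma^2}^*$ also minimizes $L_{\bar\sigma^2}$ over $\mathcal P_\rho^T$. Applying \eqref{eq:quadratic} on this set with $(r,\widehat r)=(\sigma_A^2,\bar\sigma^2)$ gives
\[
G_\sigma
\leq4\Bigl\{L_{\sigma_A^2}(\pi_{\bar\sigma^2}^*)-\min_{\mathcal P_\rho^T}L_{\sigma_A^2}\Bigr\}
\leq4\E\left\{\frac{(\sigma_A-\bar\sigma)^2}{\pi_{\bar\sigma^2}^*}\right\}
=\E\left\{\frac{(\sigma_1-\sigma_0)^2}{\pi_{\bar\sigma^2}^*}\right\}.
\]
Next, $r_P=s+d^2/4$ gives $G_d\geq0$ and
\[
L_{d^2}(\pi_s^*)-G_d=4\{L_{r_P}(\pi_s^*)-L_{r_P}(\pi_{r_P}^*)\}\geq0,
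\]
which completes \eqref{eq:blinding}. By \eqref{eq:quadratic} with $(r,\widehat r)=(r_P,s)$, this difference is at most $4\epsilon^{-1}\|\sqrt{r_P}-\sqrt s\|_2^2$. Since $0\leq\sqrt{r_P}-\sqrt s\leq d^2/(8\sqrt{s_{\min}})$, we obtain \eqref{eq:remainder}.

Finally, suppose $\epsilon<\pi_r^*<u$. Put $z=r/(\pi_r^*)^2$ and $w=\min(\pi_r^*-\epsilon,\,u-\pi_r^*)>0$. Write $\langle g\rangle=\E(wg)/\E w$, and let $\psi$ be the sign of $z-\langle z\rangle$. The rule $\pi=\pi_r^*+w(\psi-\langle\psi\rangle)/2$ is admissible, and the limiting case $t=0$ of \eqref{eq:mixture}, with $\widehat r=r$, gives
\[
0\geq2\E\{z(\pi-\pi_r^*)\}=\E\{w|z-\langle z\rangle|\}.
\]
So $z$ is constant almost surely, and the budget gives $\sqrt z=\E\sqrt r/\rho$. Therefore $L_r(\pi_r^*)=(\E\sqrt r)^2/\rho-\E r$. Substituting $r=r_P$, $r=s$, and, on $\mathcal P_\rho^T$, $r=\sigma_A^2$ yields \eqref{eq:closed}.
\end{proof}

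\begin{thebibliography}{8}

\bibitem[Boyd and Vandenberghe(2004)]{BoydVandenberghe2004}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem[Cochran(1977)]{Cochran1977}
W.~G. Cochran.
\emph{Sampling Techniques}.
Wiley, third edition, 1977.

\bibitem[Gilbert et~al.(2014)]{GilbertYuRotnitzky2014}
P.~B. Gilbert, X.~Yu, and A.~Rotnitzky.
Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials.
\emph{Statistics in Medicine}, 33:901--917, 2014.

\bibitem[Lin et~al.(2026)]{LinHamBojinov2026}
Y.-S.~W. Lin, D.~W. Ham, and I.~Bojinov.
Benefits and costs of adaptive sampling.
arXiv:2604.24652, 2026.

\bibitem[McDonald et~al.(2016)]{McDonaldPontilStamos2016}
A.~M. McDonald, M.~Pontil, and D.~Stamos.
New perspectives on $k$-support and cluster norms.
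\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1512.08204.

\bibitem[Neyman(1934)]{Neyman1934}
J.~Neyman.
On the two different aspects of the representative method: the method of stratified sampling and the method of purposive selection.
\emph{Journal of the Royal Statistical Society}, 97:558--625, 1934.

\bibitem[Wang et~al.(2026)]{WangEtAl2026}
S.~Wang, W.~Zhang, L.~Yang, and K.~Li.
Adaptive sampling of costly outcomes in randomized clinical trials.
arXiv:2609.36387, 2026.

\bibitem[Zrnic and Cand\`es(2024)]{ZrnicCandes2024}
T.~Zrnic and E.~J. Cand\`es.
Active statistical inference.
In \emph{Proceedings of the 41st International Conference on Machine Learning}, 2024. arXiv:2403.03208.

\end{thebibliography}

\end{document}
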